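# The Optimal Cost of Exact A/B/n Testing: A Phase Transition at Lovász Number One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback sharing lets an experiment give each of $J$ policies an exact horizon-$T$ trajectory with fewer than $JT$ reward queries. Wen's Tree-Coupled A/B Testing (TCAB) is optimal among designs that share along a given tree within a round. For history-free contextual policies, we determine the optimum among *all* exact designs, to second order. The leading term is $MT$, where $M$ is the mass of the upper envelope of the policies. The remainder is governed by a weighted Lovász number $\vartheta$, computed from the ties between policies. If $\vartheta<1$, some exact design uses $MT+O(e^{-cT})$ expected queries. If $\vartheta>1$, the optimum is $MT+(\kappa+o(1))\sqrt T$, where $\kappa>0$ is the value of a Gaussian transport problem. For five $\varepsilon$-greedy policies on five arms, the transition occurs at $\varepsilon=(5-2\sqrt5)/3$. The main tool is a gluing theorem for overlap patterns with cycles: marginals that have no joint law can acquire one, up to exponentially small error, once independent copies are summed.

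## 1 Introduction

A platform comparing several decision policies pays for every outcome it observes. When two policies take the same action on the same context, one outcome can serve both. Wen (2026) makes this saving exact. In each round, TCAB maximally couples the policies along a spanning tree, and every policy keeps its standalone trajectory law.

TCAB uses a tree because couplings prescribed around a cycle may be incompatible. Its optimality theorem is accordingly restricted to sharing along tree edges within one round. This leaves open how much the incompatibility costs when sharing is unrestricted.

For history-free policies, the leading term is simple. Each context–action region must be sampled as often as its heaviest user requires, which gives a lower bound $MT$. A common Poisson process attains $MT+O(\sqrt T)$. The incompatibility therefore affects only the remainder. We show that it either disappears exponentially fast or persists at order $\sqrt T$, apart from a critical case, and that a semidefinite program decides which.

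Consider five arms on a cycle. Policy $j$ chooses uniformly between arms $j$ and $j+1$ with probability $1-\varepsilon$, and uniformly among all five otherwise. Here $M=(5-3\varepsilon)/2$. With $\varepsilon_*=(5-2\sqrt5)/3\approx0.176$, the costs are as follows.

| Design | Expected reward queries |
|---|---|
| TCAB with the best tree | $(3-2\varepsilon)T$ |
| Any conditionally exact design, tree or not | at least $(3-3\varepsilon)T$ |
| Optimum, $\varepsilon>\varepsilon_*$ | $MT+O(e^{-cT})$ |
| Optimum, $\varepsilon=\varepsilon_*$ | $MT+O(1)$ |
| Optimum, $\varepsilon<\varepsilon_*$ | $MT+\Theta(\sqrt T)$ |

At the threshold $M=\sqrt5$, the Lovász number of the pentagon.

**Contributions.**

1. We reduce the optimal query cost to a coupling problem for multinomial counts. The lower bound holds even for designs allowed to synthesize rewards.
2. We prove a gluing theorem with exponentially small error for arbitrary overlap patterns.
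3. We establish the phase transition, with the second-order constant, for every finite family of history-free policies. The $\sqrt T$ term carries over to adaptive policies that converge quickly.
4. We show that the worst-case dependence on $J$ is $\sqrt{\log J}$, and that neither the exponential remainder nor the bounded critical remainder can be removed.

## 2 Related literature

**Exact feedback sharing.** The closest work is Wen (2026), whose model we use. It extends the two-policy Artificial Replay design of Meng, Chen and Gao (2026). Both papers analyze particular designs, and Wen explicitly leaves the unrestricted multi-marginal problem aside.

**Couplings with few distinct values.** For $T=1$, our problem is to minimize the expected number of distinct values in a coupling. Makur and Singh (2023) call $M$ the max-Doeblin coefficient. They give a sufficient condition for attaining it and solve the case of three marginals. Phan et al. (2026) give general bounds using list-level and Poisson couplings; see also Angel and Spinka (2019). A finite-population version for two or three surveys appears in Krishnamoorthy and Mitra (1987). We regard the leading term $MT$ as folklore, since it follows from Poisson constructions such as that of Popov and Teixeira (2015). These results do not determine the remainder.

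**Macroscopic noncontextuality.** Navascués and Wunderlich (2010) and Henson and Sainz (2015) showed that Gaussian limits of outcome counts have a joint law exactly when their covariances have a positive semidefinite completion. Our criterion for $\kappa=0$ is their argument. It resolves counts only to precision $o(\sqrt T)$. Zhou et al. (2017) study counts at unit precision and leave open whether the same criterion applies. Theorem 4.1 shows that it does under strict feasibility, up to exponentially small error. The pentagon threshold comes from Lovász (1979) and is familiar in this literature from Klyachko et al. (2008).

**Signed measures.** Consistent marginals on finite alphabets always have a signed joint law (Abramsky and Brandenburger, 2011). Fourier and tilting estimates for signed convolution powers are standard; see Diaconis and Saloff-Coste (2014). The new step in Theorem 4.1 is to construct a signed joint law to which those estimates apply.

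## 3 Problem formulation

### 3.1 Environment and policies

Contexts are i.i.d. from a nonatomic law $P_X$ on a standard Borel space $\mathcal X$. Appending a uniform user identifier makes any context law nonatomic. There are $K$ actions. A query at $z=(x,a)\in\mathcal Z:=\mathcal X\times[K]$ returns an independent reward from an unknown kernel $Q(\cdot\mid z)$ on $[0,1]$.

Policies are indexed by $\mathcal I=\{0,\dots,J-1\}$. Unless stated otherwise they are *history-free*: policy $j$ uses the same kernel $\pi_j(a\mid x)$ in every round. Its context–action law $\nu_j$ has density $p_j(x,a)=\pi_j(a\mid x)$ with respect to $\rho=P_X\otimes\text{counting}$. Put

$$p_*=\max_j p_j,\qquad M=\int p_*\,d\rho .$$

### 3.2 Exact designs

A *design* knows $T$, $P_X$ and the policies. It makes randomized adaptive queries, stops almost surely after $N(T)$ of them, and reports trajectories $(Z_t^j,R_t^j)_{t\le T}$ for all $j$. It is *exact* if, for every $Q$, each reported trajectory has its standalone law. Let $C_T$ be the infimum of $\mathbb E_Q N(T)$ over exact designs. For history-free policies it does not depend on $Q$, by Proposition 5.1.

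Wen's *conditionally exact* designs satisfy a further requirement. The pair $Z_t^j$ must have law $\nu_j$ given all policies' histories through round $t-1$.

We use two facts about TCAB, valid also for adaptive policies (Wen, 2026, Theorems 5.1 and 5.2). First, it is exact. Second, each round costs one query plus one for each tree edge whose two pairs differ, and the conditional probability of such a mismatch is the total-variation distance between the two current context–action laws.

## 4 Count-Coupled A/B Testing

The design first couples the numbers of observations that the policies need from each region. It then fills those requests from shared lists.

### 4.1 Leader sets and count couplings

Call $j$ a *leader* at $z$ if $p_j(z)=p_*(z)>0$. For nonempty $S\subseteq\mathcal I$, let $\mathcal Z_S$ be the region whose set of leaders is exactly $S$, and put

$$w_S=\int_{\mathcal Z_S}p_*\,d\rho .$$

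Then $\sum_S w_S=M$. Call a nonnegative vector $v=(v_S)$ *admissible* if $\sum_{S\ni j}v_S\le1$ for all $j$. The vector $w$ is admissible.

For admissible $v$, let $N_j=(N_{j,S})_{S\ni j}$ be multinomial with $T$ trials and cell probabilities $(v_S)_{S\ni j}$. Any remaining probability goes to an unrecorded cell. Define

$$g_T(v)=\min\sum_S\mathbb E\Big[\max_{j\in S}N_{j,S}-Tv_S\Big],\tag{1}$$

where the minimum is over couplings of $N_0,\dots,N_{J-1}$. This is a finite linear program.

### 4.2 The sampling procedure

A nonleader can use a subsample of the leaders' observations, provided it is not almost tied with them. For $\gamma\in(0,1)$, the near-tie set is

$$B_\gamma=\{z:(1-\gamma)p_*(z)<p_j(z)<p_*(z)\text{ for some }j\}.$$

The policies are *separated* if $\rho(B_\gamma)=0$ for some $\gamma$. This holds whenever their action probabilities take finitely many values.

On $B_\gamma$ we cut the envelope into horizontal layers, so that the policies present in a layer are tied. Define

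$$\phi_S(z)=\begin{cases}p_*(z)\,\mathbf 1\{z\in\mathcal Z_S\},&z\notin B_\gamma,\\ \operatorname{Leb}\{u>0:\{j:p_j(z)\ge u\}=S\},&z\in B_\gamma.\end{cases}$$

Let $\phi_{j,S}=\phi_S$ for $j\in S$, and $\phi_{j,S}=p_j\mathbf 1_{\mathcal Z_S\setminus B_\gamma}$ for $j\notin S$. Then

$$\sum_S\phi_S=p_*,\qquad \sum_S\phi_{j,S}=p_j,\qquad \phi_{j,S}\le(1-\gamma)\phi_S\quad(j\notin S).\tag{2}$$

Put $w^\gamma_S=\int\phi_S\,d\rho$ and $b_{j,S}=\int\phi_{j,S}\,d\rho$. The vector $w^\gamma$ is admissible and has total mass $M$. Since $B_\gamma\downarrow\varnothing$, we have $w^\gamma\to w$ as $\gamma\downarrow0$.

**Algorithm 1.** Cells of zero mass are ignored, and each step uses fresh randomness.

1. Draw the counts $(N_{j,S})_{j\in S}$ from an optimal coupling for $g_T(w^\gamma)$. For each $j$, split the unrecorded cell so that $(N_{j,S})_S$ is multinomial with probabilities $(b_{j,S})_S$.
2. For each $S$, generate an i.i.d. list of pairs with density $\phi_S/w_S^\gamma$.
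3. A policy $j\in S$ keeps every entry of list $S$. A policy $j\notin S$ keeps an entry $z$ independently with probability $\phi_{j,S}(z)/((1-\gamma)\phi_S(z))$.
4. Policy $j$ takes its first $N_{j,S}$ kept entries from each list and puts these $T$ pairs in uniformly random order.
5. Query each entry that was taken, once, and give its reward to all policies that took it.

**Proposition 4.1 (Exactness and cost).** *Algorithm 1 is exact. For each fixed $\gamma$ there is $c>0$ such that*

$$\mathbb E N(T)\le MT+g_T(w^\gamma)+O(e^{-cT}).$$

### 4.3 Gluing in the presence of cycles

The term $g_T$ vanishes if tied policies always request equal counts. The next theorem gives a condition under which this can almost be arranged.

**Theorem 4.1 (Gluing after summation).** *Let $V_0,\dots,V_{J-1}$ cover a finite set $V$, and let $\xi_j$ be a random vector in $\{0,1\}^{V_j}$. Suppose that:*

1. *$\xi_i$ and $\xi_j$ have the same law on $V_i\cap V_j$;*
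2. *$\xi_j$ equals the zero vector, and each unit vector, with positive probability;*
3. *some positive definite matrix $\Sigma$ on $V$ has $\operatorname{Cov}(\xi_j)$ as its $V_j$-block for every $j$.*

*Let $N_j$ be a sum of $T$ independent copies of $\xi_j$. For some $c>0$, the $N_j$ can be coupled so that, with probability $1-O(e^{-cT})$, all of them are restrictions of one vector in $\mathbb Z^V$.*

The vectors $\xi_j$ themselves need not have a joint law. The hypothesis on how they fit around cycles involves only two moments, but the error is smaller than every power of $T$.

## 5 Optimal reward-query cost

### 5.1 A lower bound for every exact design

**Proposition 5.1 (Reported pairs must be queried).** *For arbitrary policies, an exact design almost surely queries every pair that it reports. For history-free policies,*

$$C_T=\inf\ \mathbb E\,\big|\{Z_t^j:j\in\mathcal I,\ t\le T\}\big|\ \ge\ MT+g_T(w),\tag{3}$$

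*where the infimum is over couplings of $\nu_0^{\otimes T},\dots,\nu_{J-1}^{\otimes T}$. Every conditionally exact design costs at least $TC_1$.*

### 5.2 The phase transition

Join two subsets of $\mathcal I$ when they are disjoint. The Lovász number of this graph with vertex weights $v$ is

$$\vartheta(v)=\min\big\{\lambda_{\max}(A):A=A^\top,\ A_{SS'}=\sqrt{v_Sv_{S'}}\text{ whenever }S\cap S'\ne\varnothing\big\}.\tag{4}$$

For admissible $v$, let $G_j=(G_{j,S})_{S\ni j}$ be centered Gaussian with covariance

$$\Sigma_j(v)=\big(v_S\mathbf 1\{S=S'\}-v_Sv_{S'}\big)_{S,S'\ni j}.$$

Define

$$\kappa(v)=\min\sum_S\mathbb E\max_{j\in S}G_{j,S},\tag{5}$$

where the minimum is over all couplings of the $G_j$, jointly Gaussian or not.

**Theorem 5.1 (Optimal cost).** *For every fixed family of history-free policies,*

$$C_T=MT+\kappa(w)\sqrt T+o(\sqrt T).$$

*Moreover:*

1. *$\kappa(w)>0$ if and only if $\vartheta(w)>1$.*
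2. *If $\vartheta(w)<1$, then $C_T=MT+O(e^{-cT})$ for some $c>0$.*
3. *For separated policies, the term $o(\sqrt T)$ is $O(1)$.*

Part 2 needs no separation. For example, suppose that $J\ge2$ policies have full support and the leader is almost everywhere unique. Then $\vartheta(w)=\max_j w_{\{j\}}<1$, so the envelope bound is attained up to an exponentially small term.

The theorem also says how many rounds must be pooled. If each query may serve only one block of $B$ consecutive rounds, the optimal cost per round is $C_B/B$. Getting within $\delta$ of $M$ takes $B=O(\log(1/\delta))$ when $\vartheta<1$, and $B=\Theta(\delta^{-2})$ when $\vartheta>1$.

**Theorem 5.2 (Dependence on the number of policies).** *Always $\kappa(w)\le M\sqrt{2\ln J}$. For every $m\ge1$ there are $J=3^m$ policies with $M=3/2$ such that*

$$C_T\ge MT+\tfrac16\sqrt{T\log_3J}\qquad\text{for all }T\ge m.$$

### 5.3 Adaptive policies and operational access

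**Corollary 5.1 (Quickly converging learners).** *Fix $Q$ and adaptive policies whose conditional context–action laws in standalone runs are $\nu_{j,t}$. Let $C_T^{\rm ad}(Q)$ be their optimal exact cost. For any history-free family $(\nu_j)$ with optimal cost $C_T$,*

$$|C_T^{\rm ad}(Q)-C_T|\le\Delta_T:=\sum_j\sum_{t\le T}\mathbb E_Q\,\mathrm{TV}(\nu_{j,t},\nu_j).$$

*In particular, $\Delta_T=o(\sqrt T)$ implies $C_T^{\rm ad}(Q)=MT+\kappa(w)\sqrt T+o(\sqrt T)$.*

The matching design is exact for all kernels, but its cost is tuned to the limit policies. We make no second-order claim for learners that converge more slowly.

**Proposition 5.2 (Sampling access suffices).** *For history-free policies, the infimum $C_T$ is unchanged if designs may access $P_X$ only by drawing and storing unlabeled contexts.*

These statements concern reward queries only. We do not bound the number of unlabeled contexts or claim computational efficiency for large $J$.

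## 6 Examples

All policies in this section ignore the context, so they are separated.

**Proposition 6.1 (The pentagon).** *For $0\le\varepsilon<1$, the five policies of Section 1 have $\vartheta(w)=(5-3\varepsilon)/(2\sqrt5)$, and the table in Section 1 holds.*

For instance, at $\varepsilon=0.2$ the best tree costs $2.6T$, and every conditionally exact design costs at least $2.4T$. The optimum is $2.2T+O(e^{-cT})$.

**Proposition 6.2 (The remainders are sharp).**

1. *There are five policies with $\vartheta(w)=1$, $M=5/2$ and $C_T=\lceil5T/2\rceil$ for all $T$.*
2. *There are five policies with $\vartheta(w)<1$ and $C_T\ge MT+0.3\cdot10^{-T}$ for all $T\ge1$.*

Thus the critical remainder $O(1)$ cannot be improved to $o(1)$. Below the threshold, the remainder need not decay faster than exponentially.

## A Coupling preliminaries

The objective $\sum_S\max_{j\in S}x_{j,S}$ is positively homogeneous and 1-Lipschitz in $\ell^1$. Suppose the $j$-th marginal is replaced by a law that can be coupled to it at expected $\ell^1$ distance $d_j$. Then the minimum over couplings changes by at most $\sum_j d_j$: draw each new vector conditionally on the old one, and conversely. We call this the *transfer bound*.

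**Lemma A.1 (Gaussian approximation).** *For fixed admissible $v$, $g_T(v)=\kappa(v)\sqrt T+O(1)$.*

*Proof.* Goldstein (2010) proves that the standardized sum of $n$ i.i.d. centered variables $Y$ of variance $s^2$ is within Wasserstein-1 distance $\mathbb E|Y|^3/(s^3\sqrt n)$ of a standard normal. Hence the quantile coupling of $\mathrm{Bin}(n,q)$ and $\mathcal N(nq,nq(1-q))$ has expected error at most $q^2+(1-q)^2\le1$. In degenerate cases the error is zero.

Consider one multinomial vector with positive cell probabilities $v_1,\dots,v_d$. Put

$$T_k=T-\sum_{l<k}N_l,\qquad \tau_k=1-\sum_{l<k}v_l,\qquad q_k=v_k/\tau_k .$$

Generate $N_k\sim\mathrm{Bin}(T_k,q_k)$ successively, by quantile transforms of independent standard normals $\zeta_k$. The variable $T_k\sim\mathrm{Bin}(T,\tau_k)$ is independent of $\zeta_k$, and

$$\mathbb E\big|\sqrt{T_k}-\sqrt{T\tau_k}\big|\le \mathbb E|T_k-T\tau_k|/\sqrt{T\tau_k}\le1.$$

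Therefore, up to an error bounded in $L^1$,

$$N_k-Tv_k=-q_k\sum_{l<k}(N_l-Tv_l)+\sqrt{T\tau_kq_k(1-q_k)}\,\zeta_k .$$

By induction, $\mathbb E\|N-Tv-\sqrt T\,G\|_1=O(1)$ for a linear function $G$ of $\zeta$ that does not depend on $T$. The central limit theorem identifies the covariance of $G$ as $\operatorname{diag}(v)-vv^\top$. Apply this to each $N_j$ and use the transfer bound. ∎

Let $V=\{S:v_S>0\}$. A *completion* is a symmetric matrix on $V$ that agrees with $\Sigma_j(v)$ on the block $\{S\in V:S\ni j\}$, for every $j$.

**Lemma A.2 (Covariance completion).** *The following are equivalent: $\vartheta(v)\le1$; a positive semidefinite completion exists; $\kappa(v)=0$. A positive definite completion exists if $\vartheta(v)<1$. Both $\vartheta$ and $\kappa$ are continuous on admissible vectors.*

*Proof.* The minimum in (4) is attained because the diagonal is fixed, so sublevel sets are compact. Indices of weight zero may be deleted, since neither taking a principal submatrix nor padding with zeros increases $\lambda_{\max}\ge0$.

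Two sets lie in a common block exactly when they intersect. With $D=\operatorname{diag}(\sqrt{v_S})_{S\in V}$, the map $A\mapsto D(I-A)D$ is therefore a bijection from feasible matrices to completions. This proves the assertions relating $\vartheta$ to completions.

The minimum in (5) is attained by weak compactness and uniform integrability. Each summand is nonnegative, and vanishes exactly when the variables $G_{j,S}$, $j\in S$, coincide almost surely. If all summands vanish, the covariance matrix of the common values is a positive semidefinite completion. Conversely, the restrictions of a Gaussian vector with such a covariance have cost zero.

For continuity of $\vartheta$, keep the free entries of an optimal matrix and change only the prescribed ones. For continuity of $\kappa$, apply $\Sigma_j(v)^{1/2}$ and $\Sigma_j(v')^{1/2}$ to the same standard normal vector and use the transfer bound. ∎

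## B Proof of the gluing theorem

We construct a signed measure $\sigma$ on $\mathbb Z^V$ with the prescribed marginals, and show that $\sigma^{*T}$ has exponentially small negative part. Let $d=|V|$. In the torus $(\mathbb R/2\pi\mathbb Z)^V$, let $\mathbb T_j$ be the set of $\theta$ that vanish outside $V_j$.

**Step 1: a signed law with covariance $\Sigma$.** For $I\subseteq V$ contained in some $V_j$, put $m_I=\mathbb E\prod_{u\in I}\xi_{j,u}$. By hypothesis 1, this does not depend on $j$. Write $m=(m_u)_{u\in V}$ for the vector of means. For each remaining two-element set, put $m_{\{u,u'\}}=\Sigma_{uu'}+m_um_{u'}$. Put $m_I=0$ for all other $I$. Define

$$f_0(\theta)=\sum_{I\subseteq V}m_I\prod_{u\in I}(e^{i\theta_u}-1).$$

On $\mathbb T_j$ we have

$$f_0(\theta)=\mathbb E\prod_{u\in V_j}\big(1+\xi_{j,u}(e^{i\theta_u}-1)\big)=\mathbb E e^{i\theta\cdot\xi_j}.$$

By hypothesis 2, $|f_0|<1$ on $\mathbb T_j\setminus\{0\}$. Since $\Sigma_{uu}+m_u^2=m_u$, the quadratic term of $f_0$ at zero is $-\frac12\theta^\top(\Sigma+mm^\top)\theta$. Thus

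$$\log f_0(\theta)=i\,m\cdot\theta-\tfrac12\theta^\top\Sigma\theta+O(|\theta|^3).\tag{6}$$

By hypothesis 3, $|f_0|<1$ on a punctured neighborhood of zero.

**Step 2: damping the unconstrained frequencies.** By Step 1, the set $\Omega=\{\theta\ne0:|f_0(\theta)|\ge1\}$ is compact and disjoint from every $\mathbb T_j$. Let

$$h(\theta)=\prod_j\Big(\frac1d\sum_{u\notin V_j}\sin^4\frac{\theta_u}2\Big).$$

This is a trigonometric polynomial with real Fourier coefficients and values in $[0,1]$. It vanishes exactly on $\bigcup_j\mathbb T_j$, and it is $O(|\theta|^4)$ at zero. In particular it is bounded away from zero on $\Omega$. For a large fixed integer $L$, the function

$$f=f_0\,(1-h)^L$$

therefore satisfies $|f(\theta)|<1$ for all $\theta\ne0$. It also satisfies (6) and equals $f_0$ on each $\mathbb T_j$.

Write $f(\theta)=\sum_n\sigma(n)e^{in\cdot\theta}$. Then $\sigma$ is real, finitely supported and of total mass one. Its $V_j$-marginal is the law of $\xi_j$, so the $V_j$-marginal of $\sigma^{*T}$ is the law of $N_j$.

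**Step 3: tilting.** Let $F(\zeta)=\sum_n\sigma(n)e^{n\cdot\zeta}$ and, near $0\in\mathbb C^V$, let $\Lambda=\log F$. By (6), $\nabla\Lambda(0)=m$ and $\nabla^2\Lambda(0)=\Sigma$. Uniformly for small real $y$,

$$\Lambda(y+i\theta)=\Lambda(y)+i\theta\cdot\nabla\Lambda(y)-\tfrac12\theta^\top\nabla^2\Lambda(y)\theta+O(|\theta|^3).\tag{7}$$

There are $r,b>0$ such that, for real $|y|\le r$, we have $F(y)>0$, $\nabla^2\Lambda(y)\succeq\Sigma/2$, and

$$|F(y+i\theta)|\le F(y)e^{-b|\theta|^2}\qquad(\theta\in[-\pi,\pi]^V).\tag{8}$$

Near $\theta=0$, this follows from (7). Elsewhere it follows from $|f|<1$, compactness and continuity in $y$. Fourier inversion gives

$$\sigma^{*T}(n)=\frac{e^{T\Lambda(y)-n\cdot y}}{(2\pi)^d}\int_{[-\pi,\pi]^V}\Big(\frac{F(y+i\theta)}{F(y)}\Big)^Te^{-in\cdot\theta}\,d\theta.\tag{9}$$

**Step 4: positivity near the mean.** By the inverse function theorem, there is $\eta>0$ such that whenever $|n/T-m|\le\eta$, some real $|y|\le r$ solves $\nabla\Lambda(y)=n/T$. Use this $y$ in (9) and substitute $\theta=s/\sqrt T$.

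By (8), the integrand is bounded in modulus by $e^{-b|s|^2}$. By (7), its difference from $\exp(-\frac12s^\top\nabla^2\Lambda(y)s)$ tends to zero for each $s$, uniformly in $y$. The integrals of these Gaussian functions are bounded below uniformly in $y$. Dominated convergence gives a $T_0$ such that

$$\sigma^{*T}(n)>0\qquad\text{whenever }T\ge T_0\text{ and }|n/T-m|\le\eta .$$

**Step 5: the tails.** Choose $C$ with $\Lambda(y)\le m\cdot y+C|y|^2$ for $|y|\le r$. If $|n/T-m|>\eta$, take $y$ in the direction of $n/T-m$, with length $a=\min\{r,\eta/(2C)\}$. Then (8) and (9) give

$$|\sigma^{*T}(n)|\le e^{T\Lambda(y)-n\cdot y}\le e^{-Ta\eta/2}.$$

The support of $\sigma^{*T}$ has $O(T^d)$ points. Its negative part therefore has mass $\beta_T=O(e^{-cT})$ for some $c>0$.

The probability law $\lambda=(\sigma^{*T})_+/(1+\beta_T)$ is at $\ell^1$ distance $2\beta_T$ from $\sigma^{*T}$. So its $V_j$-marginal is within total variation $\beta_T$ of the law of $N_j$. Draw a vector from $\lambda$ and maximally couple each $N_j$ to its restriction to $V_j$. All $J$ couplings succeed with probability at least $1-J\beta_T$. ∎

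## C Proofs of exactness and query cost

*Proof of Proposition 4.1.* Fix $j$. The entries it keeps from list $S$ are i.i.d. with density $\phi_{j,S}/b_{j,S}$. These sequences are independent across $S$ and independent of the counts. Multinomial counts followed by a uniform ordering thus give $T$ i.i.d. draws from the mixture $\sum_S\phi_{j,S}=p_j$. The pairs are chosen without looking at rewards, and $j$ uses no entry twice. This proves exactness.

Let $n_S=\max_{j\in S}N_{j,S}$, so that $\sum_S\mathbb En_S=MT+g_T(w^\gamma)$. The cost is $\sum_Sn_S$ unless some $j\notin S$ needs an entry beyond position $n_S$. The cost never exceeds $JT$.

Fix $j\notin S$ with $b_{j,S}>0$, and put

$$\ell=\lceil(1-\gamma/3)Tw_S^\gamma\rceil,\qquad k=\frac{1-\gamma/2}{1-\gamma}\,Tb_{j,S}.$$

A shortage requires one of three events:

- a fixed member of $S$ has count below $\ell$;
- policy $j$ keeps fewer than $k$ of the first $\ell$ entries;
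- $N_{j,S}>k$.

The three variables are binomial. Their means are $Tw_S^\gamma$, at least $\frac{1-\gamma/3}{1-\gamma}Tb_{j,S}$, and $Tb_{j,S}$. Each event is a deviation of order $T$, so Hoeffding's inequality and a union bound finish the proof. ∎

*Proof of Proposition 5.1.* Let $\mathcal B$ be a countable algebra of Borel sets separating the points of $\mathcal Z$. Fix $j$, $t$ and $B\in\mathcal B$. Let $\mathcal E$ be the event that $Z_t^j\in B$ and no query falls in $B$.

For $r\in\{0,1\}$, let $Q^r$ equal $Q$ off $B$ and return the constant $r$ on $B$. Executions that never query $B$ have the same law under $Q$ and $Q^r$. Exactness under $Q^r$ therefore gives $\mathbb P_Q(\mathcal E,R_t^j\ne r)=0$. Using both values of $r$ gives $\mathbb P_Q(\mathcal E)=0$. An unqueried pair is separated from the finitely many queries by some $B\in\mathcal B$. This proves the first assertion.

So the cost is at least the number of distinct reported pairs. Conversely, draw pairs from any coupling and query each distinct pair once. By nonatomicity, the pairs within one trajectory are almost surely distinct, so this design is exact. This proves the equality in (3).

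Let $N_{j,S}$ count the pairs of policy $j$ in $\mathcal Z_S$. For $S\ni j$ we have $\nu_j(\mathcal Z_S)=w_S$, so these counts have the marginals in (1). The region $\mathcal Z_S$ contains at least $\max_{j\in S}N_{j,S}$ distinct pairs. This gives the inequality in (3).

In a conditionally exact design, each new pair has a nonatomic conditional law. It therefore differs almost surely from every pair reported in earlier rounds. Each round then contributes at least $C_1$ distinct pairs in expectation. ∎

*Proof of Theorem 5.1.* Propositions 4.1 and 5.1 and Lemma A.1 give, for each fixed $\gamma$,

$$\kappa(w)\sqrt T-O(1)\le C_T-MT\le\kappa(w^\gamma)\sqrt T+O(1).$$

Letting $\gamma\downarrow0$ and using continuity of $\kappa$ proves the expansion. For separated policies, $w^\gamma=w$ for small $\gamma$, which proves part 3. Part 1 is Lemma A.2.

For part 2, choose $\gamma$ so that $v=w^\gamma$ has $\vartheta(v)<1$. Let $V=\{S:v_S>0\}$ and $V_j=\{S\in V:S\ni j\}$. Let $\xi_j$ be the unit vector at $S\in V_j$ with probability $v_S$, and zero otherwise.

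These laws agree on overlaps, and Lemma A.2 supplies a positive definite completion. If $V_j\ne\varnothing$, positive definiteness makes the sum of the coordinates of $\xi_j$ nonconstant, so $\mathbb P(\xi_j=0)>0$. Theorem 4.1 now couples the counts so that all shared counts agree with probability $1-O(e^{-cT})$. Counts differ by at most $T$, so $g_T(v)=O(Te^{-cT})$. Proposition 4.1 proves part 2, with a smaller $c$. ∎

*Proof of Theorem 5.2.* Take independent $W_S\sim\mathcal N(0,w_S)$ and $W_j'\sim\mathcal N(0,1-\sum_{S\ni j}w_S)$. Then $U_j=W_j'+\sum_{S\ni j}W_S$ is standard normal, and the vector $G_{j,S}=W_S-w_SU_j$ has covariance $\Sigma_j(w)$. Hence

$$\kappa(w)\le M\,\mathbb E\max_j(-U_j)\le M\sqrt{2\ln J}.$$

For the lower bound, take $m$ triples of arms $\{a_i,b_i,c_i\}$. For each way of omitting one arm from every triple, include the policy that is uniform on the other $2m$ arms. Then $J=3^m$ and $M=3/2$.

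Consider an exact design of finite expected cost. Let $n_a$ count its queries on arm $a$, and put $\Gamma=\mathbb EN(T)-3T/2$. By Proposition 5.1, $n_a$ is at least every policy's count on $a$. Apply this pathwise to the policy that omits a most-queried arm from each triple:

$$T\le N(T)-\sum_i\max(n_{a_i},n_{b_i},n_{c_i})\le\tfrac23N(T)-\tfrac13\sum_i|n_{a_i}-n_{b_i}|.$$

Thus $\sum_i\mathbb E|n_{a_i}-n_{b_i}|\le2\Gamma$.

Let $N_a$ be the counts of the policy that omits every $c_i$. Since $\mathbb En_a\ge T/(2m)$ for all arms, the nonnegative differences $n_a-N_a$ on this policy's arms have total mean at most $\Gamma$. By the triangle inequality,

$$3\Gamma\ge m\,\mathbb E|Y|,\qquad Y=N_{a_1}-N_{b_1}.$$

With $s=T/m\ge1$, we have $\mathbb EY^2=s$ and $\mathbb EY^4\le s+3s^2\le4s^2$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt s/2$. Hence $\Gamma\ge\sqrt{mT}/6$. ∎

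*Proof of Corollary 5.1.* Run an exact design for the history-free family. For each $j$, use its $j$-th trajectory as the root of a two-policy TCAB whose child is adaptive policy $j$, with fresh randomness. This is exact for every kernel and adds $\Delta_T$ expected queries at $Q$. So $C_T^{\rm ad}(Q)\le C_T+\Delta_T$.

The same two-policy construction couples each adaptive trajectory to a sample from $\nu_j^{\otimes T}$, with $\Delta_T$ expected mismatches in total. Given the output of any exact design for the adaptive family, draw these samples from their conditional laws. The expected number of distinct pairs rises by at most $\Delta_T$. Proposition 5.1 gives $C_T\le C_T^{\rm ad}(Q)+\Delta_T$. ∎

*Proof of Proposition 5.2.* Fix $T$ and $\delta>0$. Partition $\mathcal X$ into finitely many cells so that each $\pi_j(\cdot\mid x)$ is within total variation $\delta$ of a cellwise constant policy. The conversion in Corollary 5.1 uses only context draws and policy probabilities. At a loss of $2JT\delta$, we may therefore assume that the policies are cellwise constant.

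Let $n_j(B,a)$ be policy $j$'s count for cell $B$ and action $a$. By Proposition 5.1, $C_T$ is at least the minimum of $\mathbb E\sum_{B,a}\max_jn_j(B,a)$ over couplings of these tables.

Draw a pool of $n$ contexts. Each policy will receive a uniformly random ordered $T$-subset of the pool, with actions drawn from its own kernel. Unconditionally, this is an exact sample.

If every nonempty cell holds at least $KT$ pool contexts, couple the tables optimally given the pool. In each cell, choose $K$ disjoint uniformly random lists of length $T$, one per action. Each policy takes the prefixes specified by its table and shuffles them. This has the required conditional law and costs $\sum_{B,a}\max_jn_j(B,a)$. If some nonempty cell is too small, let the policies sample the pool independently.

As $n\to\infty$, almost surely the first case eventually holds and the conditional laws of the tables converge to their multinomial laws. The transfer bound and bounded convergence show that the limit superior of the expected cost is at most $C_T$. Finally let $\delta\downarrow0$. ∎

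## D Proofs for the examples

*Proof of Proposition 6.1.* Arm $a\in\mathbb Z_5$ has leader set $\{a-1,a\}$ and weight $\alpha=(1-\varepsilon)/2+\varepsilon/5$. The disjointness graph of these five sets is a 5-cycle, whose Lovász number is $\sqrt5$ (Lovász, 1979). Thus $M=5\alpha$ and $\vartheta(w)=\sqrt5\,\alpha$, which equals one at $\varepsilon_*$. Theorem 5.1 gives the last three rows.

Neighboring policies are at total-variation distance $(1-\varepsilon)/2$, and other pairs are at distance $1-\varepsilon$. The best tree therefore costs $1+2(1-\varepsilon)$ per round.

In one round, at most two arms can be chosen by both of their leaders, because such arms have disjoint leader sets. Writing the maximum of two indicators as their sum minus their minimum gives $C_1\ge10\alpha-2=3-3\varepsilon$. Proposition 5.1 gives the second row. ∎

*Proof of Proposition 6.2, part 1.* The arms are the ten edges of $K_5$, and policy $j$ is uniform on the four edges at vertex $j$. Then $M=5/2$. A pair can serve at most two policies, so $N(T)\ge\lceil5T/2\rceil$ almost surely.

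Two rounds can be served by five queries. With probability $3/8$, choose a uniformly random 5-cycle. With probability $5/8$, choose a uniformly random triangle together with two copies of the complementary edge. Query each of the five edge copies at a fresh context, and give each vertex its two incident copies in random order. A vertex sees the same arm twice with probability $\frac58\cdot\frac25=\frac14$. By symmetry, its two arms are independent and uniform.

One round can be served by three queries. Use two uniformly random disjoint edges, and give the remaining vertex an observation of its own. Concatenating independent blocks gives $C_T=\lceil5T/2\rceil$. The remainder is bounded and does not tend to zero, so Theorem 5.1 forces $\vartheta(w)=1$. ∎

*Proof of Proposition 6.2, part 2.* We use the Hardy-type configuration of Cabello et al. (2013). Let $\psi=(1,1,1)/\sqrt3$ and

$$u_0=\tfrac{(1,-1,1)}{\sqrt3},\quad u_1=\tfrac{(1,1,0)}{\sqrt2},\quad u_2=(0,0,1),\quad u_3=(1,0,0),\quad u_4=\tfrac{(0,1,1)}{\sqrt2}.$$

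Cyclically consecutive vectors are orthogonal. The numbers $s_a=\langle\psi,u_a\rangle$ are positive, with squares $\frac19,\frac23,\frac13,\frac13,\frac23$.

Put $\eta=10^{-4}$ and $w_a=(1-\eta)s_a^2$. Policy $j\in\mathbb Z_5$ plays arms $j$ and $j+1$ with probabilities $w_j$ and $w_{j+1}$. It divides the remaining probability among the other arms in proportion to their weights. Since $\sum_aw_a>1$, arm $a$ has leader set exactly $\{a-1,a\}$ and weight $w_a$.

Let $U$ be the Gram matrix of the $u_a$. Then $U-ss^\top$ is positive semidefinite, being the Gram matrix of their projections onto $\psi^\perp$. The matrix $(1-\eta)(I+ss^\top-U)$ is feasible in (4), so $\vartheta(w)\le1-\eta$.

Now take any coupling of the counts. Suppose that policy 0 plays arm 0 in all $T$ rounds, which has probability $w_0^T\ge10^{-T}$. Suppose also that the two leaders of each arm $a$ have a common count $n_a$. Then $n_0=T$, so $n_1=n_4=0$. Policy 2 forces $n_2+n_3\le T$. Hence policy 1 or policy 3 spends at least $T/2$ rounds outside its two leading arms.

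For each of these two policies, that event has probability

$$\mathbb P\{\mathrm{Bin}(T,\eta)\ge T/2\}\le2^T\eta^{T/2}=50^{-T}.$$

So some pair of leaders disagrees with probability at least $10^{-T}-2\cdot50^{-T}\ge0.6\cdot10^{-T}$. For a two-element leader set, the summand in (1) is half the expected absolute difference of the two counts. Therefore $g_T(w)\ge0.3\cdot10^{-T}$, and (3) completes the proof. ∎
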